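# UTILITY IS A SUM OF TWO LEAKAGES: A SHORT PROOF OF THE PHASE TRANSITION AT SUFFICIENCY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A release is universally optimal if it is at least as private, against every attacker, as every release that is equally useful. Anonymous (2026) proved that such a release exists only at zero utility and at full utility. This note gives a simpler proof of the whole theorem. Write the utility as a sum of two quantities that post-processing cannot increase. The noisy release has less of one, and the erasure release has less of the other. A release as private as both therefore has a smaller sum. The only tool is Jensen's inequality, without its equality case. The proof gives an explicit utility gap, and it reaches the statement about attackers without Blackwell's theorem. A separate short argument proves that the price of universality is total, and removes the margin previously needed on finite data.

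## 1 INTRODUCTION

A designer who cannot predict what an adversary will ask would like one release that is safest for all questions. Theorem 1 of Anonymous (2026), the *source paper* below, says when this is possible. At full utility the minimal sufficient statistic is safest. At intermediate utility nothing is, because no release of that utility can be simulated from both an erasure release $E$ and a noisy release $N$.

The original proof supposes that such a release exists and works out its structure. Equality in the data-processing inequality identifies its posteriors. These single out a set of outputs that one class can produce and another cannot. A second simulation kernel then propagates this zero to a contradiction. Finally, Blackwell's theorem turns the failure of simulation into an attack. This suggests a question:

> *Can the impossibility be read off from $E$ and $N$ alone, without analysing the release that is supposed to beat them?*

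It can. One number, computed from $E$ and $N$, bounds the utility that any such release must lose.

**Contributions.**

1. **The phase transition from one inequality** (Theorem 1). All three parts are proved under the original hypotheses and with the original $E$ and $N$. The impossibility becomes a direct bound with an explicit gap.
2. **Yes/no attributes suffice** (Corollary 1). The same inequality proves the theorem when attackers only guess binary attributes. Blackwell's theorem is not needed.
3. **The price without a margin** (Theorem 2). The price of universality is total at every utility below the maximum, as soon as one decision class contains two inputs.

The proof of Theorem 1 does not depend on the other two results.

## 2 RELATED WORK

**The phase transition.** The theorem and the releases $E$ and $N$ are due to Anonymous (2026). So is the observation that $E$ sometimes gives an exact answer while $N$ never does. I know of no other proof of the general statement. The case of full utility is the classical theory of minimal sufficiency (Bahadur, 1954). The quadratic bound used for it here is a weak form of Pinsker's inequality, close to an inequality of Tao (2006).

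**Comparing releases.** That post-processing lowers convex functionals of the posterior is the easy half of the comparison of experiments (Blackwell, 1953; DeGroot, 1962). Building such functionals from threshold decisions is also standard (Schervish, 1989; Reid & Williamson, 2011). Lemmas 1 and 2 are these known facts, with proofs included.

**Common garblings.** Liu et al. (2013) find the best common garbling of all binary-input symmetric channels of a given capacity, by optimising threshold by threshold and integrating. Theorem 5 of the source paper treats binary decisions in a similar way. Kolchinsky (2022) studies the largest information in a common garbling as a measure of redundancy. Williams & Beer (2010) split mutual information by outcomes and take the weakest source on each piece. The proof below also compares piece by piece. Its point is that two pieces, cut at the largest posterior of $N$, suffice for every task.

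## 3 PRELIMINARIES

**Releases and posteriors.** The input $X$ and the decision $Y$ take finitely many values, and $P_X$ has full support. A *release* $Z$ is the output of a channel applied to $X$, with any output space. Its *posterior* is the random probability vector $q_Z=P(Y=\cdot\mid Z)$. Its *utility* is $I(Z;Y)$, in nats. Put $I=I(X;Y)$, and call $Z$ *sufficient* if its utility is $I$.

**Scores.** For a continuous function $f$ on probability vectors, write $L_f(Z)=\mathbb E f(q_Z)$. This *score* is linear in $f$. By the definition of conditional entropy,
$$I(Z;Y)=H(Y)+L_\Phi(Z),\qquad \Phi(q)=\sum_y q(y)\ln q(y). \tag{1}$$

**Simulation and attackers.** $Z$ is *simulated from* $V$ if $P_{Z|X}=K\circ P_{V|X}$ for a kernel $K$. An *attribute* $S$ is a possibly randomised function of $X$. The best guess of $S$ from $Z$ is right with probability $P_{\mathrm g}(S\mid Z)=\mathbb E\max_s P(S=s\mid Z)$.

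**The quotient.** Inputs with the same posterior form a *class*. Naming each class by its posterior, the *quotient* is $\pi=q_X$.

**Definition 1** (Anonymous, 2026). A release is *universally safe at utility $\tau$* if it is simulated from each release of utility at least $\tau$. It is *universally optimal* if it also has utility at least $\tau$. Write $U^\star(\tau)$ for the supremum of the utilities of universally safe releases.

**Erasure and noise.** Let $0<\tau<I$.

- The release $E$ shows $\pi$ when an independent coin of bias $\tau/I$ lands heads, and a blank otherwise. Its utility is $(\tau/I)I=\tau$.
- The release $N$ shows $\pi$, replaced independently with probability $d$ by a uniformly random class. Its utility is continuous in $d$, and equals $I$ at $d=0$ and $0$ at $d=1$. Fix $d\in(0,1)$ giving utility $\tau$.

## 4 CONTRIBUTIONS: SPLITTING THE UTILITY

Appendix A records the constants, and Appendix B contains the complete proofs.

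### 4.1 THE PHASE TRANSITION

**Theorem 1** (Phase transition; Anonymous, 2026). *Let $I>0$.*

*(a) At $\tau=I$, the quotient is universally optimal. Any other universally optimal release both simulates the quotient and is simulated from it.*

*(b) For $0<\tau<I$, every release simulated from both $E$ and $N$ has utility less than $\tau$. Hence no release is universally optimal at $\tau$.*

*(c) At $\tau=0$, constant releases are universally optimal.*

The idea of (b) is to charge only for confidence that $N$ never reaches. For a suitable answer $y$, let $b$ be the highest probability that $N$ ever assigns to $y$, and put $g(q)=\frac12(q(y)-b)_+^2$, where $u_+=\max(u,0)$. Then $L_g$ is zero for $N$ and positive for $E$.

Both $g$ and $\Phi-g$ are convex, so both of their scores are leakages: post-processing cannot increase them. A release simulated from both $E$ and $N$ is capped by $N$ on the first and by $E$ on the second. Its utility therefore falls short of $\tau$ by at least $L_g(E)$.

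### 4.2 YES/NO ATTRIBUTES SUFFICE

Write $Z\preceq V$ if $P_{\mathrm g}(S\mid Z)\le P_{\mathrm g}(S\mid V)$ for every binary attribute $S$.

**Corollary 1** (Attacker form). *Theorem 1 remains true if "$Z$ is simulated from $V$" is replaced by $Z\preceq V$ in Definition 1 and in part (b).*

Comparison by all attributes, by all bounded losses, or by all leakage measures that respect post-processing lies between simulation and $\preceq$. The theorem thus holds under each of the source paper's readings of privacy.

### 4.3 THE PRICE OF UNIVERSALITY

**Theorem 2** (Total price). *If some class contains two inputs, then $U^\star(\tau)=0$ for all $\tau<I$, and $U^\star(I)=I$. The same holds for continuous inputs whenever some class splits into two parts of positive probability.*

A universally safe release must treat the two parts alike. A nearly sufficient competitor can occasionally mislabel one part as class $k$. To undo this difference, the safe release must treat class $k$ like the split class. This applies to every $k$, so nothing is revealed.

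## 5 A WORKED EXAMPLE

**The split for a fair bit.** Let $X=Y$ be a fair bit, and let $N$ flip it with probability $0.1$. The equally useful $E$ shows the bit with probability $p\approx0.531$. Here $g(q)=\frac12(q(1)-0.9)_+^2$, so $L_g(N)=0$ and $L_g(E)=p/400$. Anything simulated from both loses at least $p/400$ nats.

**Curvature is needed.** Suppose utility were guessing accuracy, whose score function is convex but piecewise linear. Then $E$ and $N$ would be equally useful when $d=1-p$. Replacing each blank of $E$ by a fair coin would produce $N$, so the two releases would give no obstruction. Any proof must therefore use more than the convexity of $\Phi$. The present proof uses only $(u\ln u)''\ge1$ on $(0,1]$.

## 6 DISCUSSION

**What is simpler.** The original proof is already short, and the saving lies in what must be established. Part (b) no longer needs the equality condition for data processing, an almost-sure identification of posteriors, a reconstructed event, or the zero pattern of a kernel. It adds two instances of Jensen's inequality. The attacker form no longer needs Blackwell's theorem or the encoding of arbitrary losses as attributes. Part (a) was classical and easy, and here it follows from the same two facts as part (b).

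**Scope.** The function $g$ is chosen for brevity, and the gap it gives is not claimed to be sharp. The source paper's results on approximate safety, restricted comparison classes and learned quotients are not revisited.

## 7 CONCLUSION

Up to a constant, utility is a sum of two leakages. Below sufficiency, erasure and noise divide the same sum differently, so no release of that utility is as private as both.

## REPRODUCIBILITY STATEMENT

No proof relies on computation or on a result of the source paper.

## A FULL STATEMENTS

**Notation.** Since $I>0$, there is an answer $y$ for which $\pi(y)=P(Y=y\mid X)$ is not constant. Fix one. Let $a$ be the largest value of $\pi(y)$, let $w=P(\pi(y)=a)>0$, and let $b=\max_j P(Y=y\mid N=j)$.

**Theorem 1 (full).** In addition to (a)–(c), we have $b<a$, and every $Z$ simulated from both $E$ and $N$ satisfies
$$I(Z;Y)\le\tau-\frac{\tau w}{2I}(a-b)^2 .$$

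**Corollary 1 (full).** The same bound holds whenever $Z\preceq E$ and $Z\preceq N$. A sufficient release with $Z\preceq\pi$ is simulated from $\pi$.

**Theorem 2 (full).** Let $X$ take values in a standard Borel space, with all classes of positive probability and simulation understood for almost every input. Suppose some class, say class 1, contains a measurable set $A$ with $0<P(A)<P(\text{class }1)$. Then $U^\star(\tau)=0$ for all $\tau<I$, and $U^\star(I)=I$.

This implies every conclusion about $U^\star$ in Theorem 2 of the source paper. The only case there without such a set $A$ has single-input classes. In that case its claim reduces to the trivial $U^\star(0)=0$.

## B PROOFS

One fact from calculus is needed. For every $b\in[0,1]$,
$$u\mapsto u\ln u-\tfrac12(u-b)_+^2\quad\text{is convex on }[0,1]. \tag{2}$$
Indeed, its derivative $1+\ln u-(u-b)_+$ is increasing, because $\ln u$ has slope at least $1$.

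**Lemma 1** (Jensen). *If $Z$ is simulated from $V$ and $f$ is continuous and convex, then $L_f(Z)\le L_f(V)$.*

*Proof.* Generate $Z$ from $V$ by the simulating kernel, which leaves the law of $(Y,Z)$ unchanged. Then $q_Z=\mathbb E[q_V\mid Z]$, so $f(q_Z)\le\mathbb E[f(q_V)\mid Z]$. Take expectations. □

**Proof of Theorem 1.** (a) Every release satisfies $q_Z=\mathbb E[\pi\mid Z]$. In particular $q_\pi=\pi$, so $\pi$ is sufficient. By (2) with $b=0$, the function $\Phi-\frac12\|\cdot\|_2^2$ is convex. Lemma 1 with $V=X$ gives
$$I-I(Z;Y)\ \ge\ \tfrac12\big(\mathbb E\|\pi\|_2^2-\mathbb E\|q_Z\|_2^2\big)\ =\ \tfrac12\,\mathbb E\|\pi-q_Z\|_2^2 .$$
If $Z$ is sufficient, then $\pi=q_Z$ almost surely, and $q_Z$ is a function of $Z$. So $\pi$ is universally optimal. Any two universally optimal releases simulate each other by definition.

(b) Every output of $N$ has positive probability under every class. Each $P(Y=y\mid N=j)$ is therefore an average of all the values of $\pi(y)$ with positive weights, and so $b<a$. Put $g(q)=\frac12(q(y)-b)_+^2$. Then
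$$L_g(N)=0,\qquad L_g(E)\ge\frac{\tau w}{2I}(a-b)^2>0,$$
since $E$ shows a class with $\pi(y)=a$ with probability $\tau w/I$. The function $g$ is convex, and so is $\Phi-g$ by (2). If $Z$ is simulated from both $N$ and $E$, Lemma 1 gives
$$L_\Phi(Z)=L_g(Z)+L_{\Phi-g}(Z)\ \le\ L_g(N)+L_{\Phi-g}(E)=L_\Phi(E)-L_g(E). \tag{3}$$
By (1), $I(Z;Y)\le\tau-L_g(E)<\tau$.

(c) A constant has utility $0$ and is simulated from every release. □

This completes the proof of the main theorem. The rest of the appendix proves the two additions.

**Lemma 2** (Threshold attributes). *Let $B$ be a $\{0,1\}$-valued attribute, and write $r_Z=P(B=1\mid Z)$. If $Z\preceq V$, then $\mathbb E h(r_Z)\le\mathbb E h(r_V)$ for every continuous convex $h$ on $[0,1]$.*

*Proof.* For $t\in[0,1]$, toss a fair coin. Let $S_t$ be $B$ on heads, and an independent bit of mean $1-t$ on tails. Then $P(S_t=1\mid Z)=\frac12(1+r_Z-t)$, so
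$$P_{\mathrm g}(S_t\mid Z)=\tfrac12+\tfrac12\,\mathbb E|r_Z-t| .$$
This proves the claim for $h(u)=|u-t|$. For affine $h$ the two sides are equal. A piecewise linear convex function is an affine function plus a nonnegative combination of functions $|u-t|$. Every continuous convex $h$ is a uniform limit of its piecewise linear interpolants. □

**Proof of Corollary 1.** Simulation implies $\preceq$, since the attacker can run the kernel. This gives existence in (a) and (c).

For (b), both $g$ and $\Phi-g$ are sums of convex functions of single coordinates $q(y')$. Lemma 2, applied to the attributes $\mathbf 1[Y=y']$, therefore gives (3).

For uniqueness in (a), let $Z$ be sufficient with $Z\preceq\pi$. By the proof of Theorem 1(a), $\pi$ is a function of $Z$. For $B=\mathbf 1[X=x]$ we thus have $r_\pi=\mathbb E[r_Z\mid\pi]$, and Lemma 2 gives
$$\mathbb E(r_Z-r_\pi)^2=\mathbb E r_Z^2-\mathbb E r_\pi^2\le0 .$$
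This holds for every $x$, so $X$ and $Z$ are independent given $\pi$. Hence $Z$ is simulated from $\pi$. □

**Proof of Theorem 2.** The proof of Theorem 1(a) does not use finiteness of the input, so $U^\star(I)=I$.

Let $Z$ be universally safe at $\tau<I$. It is simulated from $\pi$, so it has a single conditional law $R_j$ on each class $j$.

Fix a class $k$ and an independent bit $C$ of mean $\varepsilon>0$. Let $M$ report class $k$ if $X\in A$ and $C=1$, and the true class otherwise. For small $\varepsilon$,
$$I(M;Y)\ \ge\ I(M;Y\mid C)-H(C)\ \ge\ (1-\varepsilon)I-H(C)\ \ge\ \tau .$$
So $Z$ is simulated from $M$ by some kernel $K$.

Every class has positive probability outside $A$, where $M$ is truthful. Hence $K(\cdot\mid j)=R_j$ for all $j$. On $A$, the simulation identity now reads
$$R_1=(1-\varepsilon)R_1+\varepsilon R_k .$$
Thus $R_k=R_1$. Since $k$ was arbitrary, $Z$ is independent of $X$ and has utility $0$. □
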